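# On Integer Programming with a Non-Negative Constraint Matrix of Bounded Branch-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a non-negative integer matrix whose column-matroid has constant branch-width. Cunningham and Geelen proved that $\max(c^tx : Ax=b,\ x\ge 0,\ x\in\mathbf Z^n)$ can be solved in pseudopolynomial time. We give a short proof in which one row reduction replaces their computation of a subspace for every edge of a branch-decomposition. When the decomposition is given, the proof also yields their bound on the running time. We add an elementary method for finding a decomposition, so that the whole algorithm rests only on Gaussian elimination, sorting and 2-SAT.

## 1 Introduction

Given $A\in\mathbf Z^{m\times n}$, $b\in\mathbf Z^m$ and $c\in\mathbf Z^n$, we study the following problem.

(IP) Maximize $c^tx$ over all $x\in\mathbf Z^n$ with $Ax=b$ and $x\ge0$.

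To solve (IP) is to return an optimal solution or to report that the problem is infeasible or unbounded. Papadimitriou [12] gave a pseudopolynomial-time algorithm for a constant number of equations. For non-negative matrices, Cunningham and Geelen [3] showed that it is enough to bound the branch-width of the column-matroid $M(A)$, which is defined in Section 2.

**Theorem 1 (Cunningham and Geelen).** *For each fixed $k$, the instances of (IP) in which $A\ge0$ and $M(A)$ has branch-width at most $k$ can be solved in pseudopolynomial time.*

Their precise result [3, Theorem 6] assumes that a branch-decomposition of width $k$ is supplied, and gives time $O((d+1)^{2k}mn+m^2n)$, where $d=\max_i b_i$. Theorem 3 below recovers this, with exponent $2k-2$ when $k\ge2$.

The proof in [3] first finds a decomposition by the algorithm of Oum and Seymour [10], which relies on matroid intersection. It then adjoins $b$ to the matroid. A recursion over the decomposition computes, for each of its separations, a basis of the intersection of the spans of the two sides. Finally, a dynamic program combines partial solutions and tests each one for membership in the appropriate subspace. Margulies, Ma and Hicks [9] implemented this method. Fomin, Panolan, Ramanujan and Saurabh [6] presented the argument for path-decompositions and proved conditional lower bounds. We know of no other proof.

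We keep two ideas from [3]: dynamic programming over the decomposition, and counting the points of a subspace by projecting onto a few coordinates. However, we compute no subspaces and do not extend the matroid. We number the variables in the order of the leaves of the decomposition, and row-reduce so that no two equations have the same first variable or the same last variable. After that, the obvious pruning rule suffices: *discard a partial solution if it already exceeds $b$, or if it violates an equation all of whose variables it has assigned.* The row-reduced form is well known in coding theory. Our contribution is the observation that it does all the linear algebra that the dynamic program needs.

Sections 3 and 4 contain this argument. A reader who quotes [10], as Cunningham and Geelen do, can stop there. Section 5 removes that dependence too.

## 2 Branch-Width

Let $E=\{1,\dots,n\}$. For $X\subseteq E$, write $A_X$ for the submatrix formed by the columns in $X$, and $r(X)$ for its rank. Put

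$$S(X)=\operatorname{span}(A_X)\cap\operatorname{span}(A_{E-X}),\qquad s(X)=\dim S(X)=r(X)+r(E-X)-r(E).$$

Split $E$ into two non-empty parts, and keep splitting parts in two until only singletons remain. The family $T$ of the $2n-1$ sets that occur, including $E$, is a *branch-decomposition* of $M(A)$. Its *width* is $1+\max(s(X):X\in T)$, and the least possible width is the *branch-width*. This is the usual definition by cubic trees, with a root placed in the middle of an edge and each vertex identified with the set of labels below it.

**Theorem 2 (Oum and Seymour).** *For each fixed $k\ge2$ there is a polynomial-time algorithm that, given an integer matrix $A$ such that $M(A)$ has branch-width at most $k$, finds a branch-decomposition of width at most $3k-1$.*

We postpone the proof to Section 5.

## 3 Row Reduction and Intervals

An equation *starts* in the column of its first non-zero coefficient and *ends* in the column of its last. It *lies in* $X\subseteq E$ if all its non-zero coefficients are in columns of $X$. A system is in *minimal-span form* if every equation has a non-zero coefficient, no two equations start in the same column, and no two end in the same column.

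This form comes from the theory of trellises; see Forney [7] and Kschischang and Sorokine [8]. The next two lemmas are versions of standard facts in that theory, and the elimination procedure is described by Duursma [4].

**Lemma 1.** *With $O(m^2n)$ arithmetic operations we can either row-reduce $Ax=b$ to an equivalent system $A'x=b'$ in minimal-span form, or find that it has no real solution.*

*Proof.* Reduce to echelon form. Stop if an equation $0=\beta$ with $\beta\neq0$ appears, and delete any equations $0=0$. The rows now start in strictly increasing columns.

Next take the rows from the bottom up. When row $i$ is reached, let $j$ be the column in which it ends, and use row $i$ to clear column $j$ in the rows above it. These rows start earlier than row $i$, so their starts do not change. From now on they are combined only with one another, so none of them will end in column $j$. ∎

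Each of the two passes is a Gaussian elimination, so the numbers produced have polynomial size [5].

An *interval* is a non-empty set of consecutive elements of $E$.

**Lemma 2.** *Let $A'x=b'$ be in minimal-span form and let $X$ be an interval. If $z\in\mathbf R^X$ satisfies the equations that lie in $X$, then $z$ extends to a real solution of $A'x=b'$.*

*Proof.* If $X\ne E$, take a column $j$ immediately to the left or right of $X$. An equation that lies in $X\cup\{j\}$ but not in $X$ starts in column $j$ in the first case, and ends there in the second. So there is at most one such equation, and we can choose $x_j$ to satisfy it. Repeat with the interval $X\cup\{j\}$. ∎

## 4 The Main Result

We now treat the case in which the decomposition is part of the input.

**IP($k$).**

INSTANCE: An instance $(A,b,c)$ of (IP) with $A\ge0$ and $b\ge0$, together with a branch-decomposition $T$ of $M(A)$ of width at most $k$.

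PROBLEM: Solve (IP).

**Theorem 3.** *For $k\ge2$, IP($k$) can be solved with $O((d+1)^{2k-2}mn+m^2n)$ arithmetic operations on numbers of polynomial size, where $d=\max_i b_i$.*

An instance of IP($1$) is also an instance of IP($2$), so the bound of [3] follows for every $k\ge1$.

*Proof.* Suppose that column $j$ of $A$ is zero and $c_j>0$. Then the problem is unbounded if it is feasible, and we can test feasibility with $c=0$. So assume that $c_j\le0$ for every zero column $j$.

Renumber the columns in the left-to-right order of the leaves of $T$, so that every member of $T$ is an interval. Apply Lemma 1; we may assume that it returns a system $A'x=b'$. For $X\in T$, call a non-negative vector $z\in\mathbf Z^X$ *admissible* if

1. $A_Xz\le b$, and
2. $z$ satisfies the equations of $A'x=b'$ that lie in $X$.

The *load* of $z$ is $A_Xz$, and its *value* is $\sum_{j\in X}c_jz_j$. The rows of $A'$ are combinations of the rows of $A$, so the load determines $A'_Xz$. Hence conditions 1 and 2 depend only on the load.

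**Claim.** *The admissible vectors for $X$ have at most $(d+1)^{k-1}$ different loads.*

Indeed, by Lemma 2, any two admissible vectors $z$ and $\tilde z$ extend to real solutions $(z,y)$ and $(\tilde z,\tilde y)$ of $Ax=b$. Therefore

$$A_Xz-A_X\tilde z=A_{E-X}(\tilde y-y)\in S(X).$$

Since $\dim S(X)\le k-1$, there is a set of at most $k-1$ coordinates such that projection onto them is injective on $S(X)$. A load is thus determined by its entries in these coordinates, and each entry belongs to $\{0,\dots,d\}$. This proves the claim.

A *table* for $X$ is a list of admissible vectors with distinct loads such that, for each admissible $z$, some listed vector has the load of $z$ and at least the value of $z$. The admissible vectors for $E$ are exactly the feasible solutions of (IP). So a table for $E$ is empty if (IP) is infeasible, and otherwise consists of an optimal solution.

We build the tables from the leaves up. If $X$ is a singleton, the *candidates* for $X$ are $0,1,\dots,d$. If $X$ is split into $X_1$ and $X_2$, the candidates are the vectors $(z_1,z_2)$ with $z_i$ in the table for $X_i$. In either case, discard the inadmissible candidates and, for each remaining load, keep one candidate of largest value.

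To see that the result is a table, let $z$ be admissible for $X$. It suffices to find a candidate with the same load and no smaller value, since such a candidate is automatically admissible. If $X=\{j\}$ and column $j$ is non-zero, then $z\le d$, so $z$ is itself a candidate. If column $j$ is zero, take the candidate $0$. If $X$ is split into $X_1$ and $X_2$, then the restrictions of $z$ to $X_1$ and $X_2$ are admissible, because $A\ge0$. Replacing each restriction by the listed vector with the same load gives the required candidate.

It remains to count operations. By the claim, and since $k\ge2$, each $X$ has at most $(d+1)^{2k-2}$ candidates. Represent a candidate by $A_Xz$, $A'_Xz$, its value, and pointers to its two parts (or by $z$ itself in place of the pointers, at a leaf). The first three items are obtained by adding those of the parts. Whether an equation lies in $X$ can be read from its start and end. So each candidate is formed and tested in $O(m)$ operations. A radix sort groups the surviving loads, which lie in $\{0,\dots,d\}^m$, in $O((d+1)^{2k-2}m)$ operations. Summing over the $2n-1$ members of $T$ and adding the cost of Lemma 1 gives the bound. The optimal solution is recovered by following pointers. ∎

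If $A\ge0$ and $b$ has a negative entry, then (IP) is infeasible. Hence Theorems 2 and 3 imply Theorem 1.

## 5 Finding a Branch-Decomposition

Here we prove Theorem 2. The strategy of splitting sets from the top down by submodularity, and the bound $3k-1$, are due to Oum and Seymour [10]. We find each split by 2-SAT in place of matroid intersection. The price is a factor $n^{O(k)}$ in the running time, so their algorithm is faster, but this does not matter for Theorem 1.

The function $s$ satisfies $s(X)=s(E-X)$, and $s(X)\le1$ when $|X|\le1$. Submodularity of the rank function gives

$$s(X\cap Y)+s(X\cup Y)\le s(X)+s(Y).$$

In particular, $s(X\cup Y)\le s(X)+s(Y)$.

**Lemma 3.** *Suppose that $M(A)$ has branch-width at most $h+1$, where $h\ge1$. Then every $X\subseteq E$ with $s(X)>3h$ has a partition $(X_1,X_2)$ with $s(X_1),s(X_2)<s(X)$.*

*Proof.* Let $Y=E-X$, so that $s(Y)>3h$. In a branch-decomposition of width at most $h+1$, choose a minimal member $P$ with $s(Y\cap P)>h$; one exists because $E$ qualifies. The set $P$ is not a singleton, and minimality applied to its two parts gives $s(Y\cap P)\le2h$. So, with $Q=E-P$, we have $s(Y\cap Q)\ge s(Y)-2h>h$.

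The complement of $X\cup P$ is $Y\cap Q$, and $s(P)\le h$. Hence

$$s(X\cap P)\le s(X)+s(P)-s(Y\cap Q)<s(X).$$

Exchanging $P$ and $Q$ in this inequality gives $s(X\cap Q)<s(X)$. ∎

To find such a partition, we guess a small certificate for each part and express the remaining conditions as implications. Oum and Sokołowski [11] use small certificates and digraphs in a related way to encode all cuts of small value of a symmetric submodular function.

**Lemma 4.** *For fixed $w$, given $A$ and $X\subseteq E$, we can find in polynomial time a partition $(X_1,X_2)$ of $X$ with $s(X_1),s(X_2)\le w$, if there is one. (Empty parts are allowed.)*

*Proof.* Row-reduce $A$, deleting zero rows, so that the columns of a basis $B\subseteq E$ form an identity matrix. Let $D$ be the remaining $B\times(E-B)$ matrix. For $Z\subseteq E$ we have $r(Z)=|Z\cap B|+\operatorname{rank}D[B-Z,Z-B]$, where brackets specify the rows and columns of a submatrix. Adding the same equation for $E-Z$ gives the standard formula (see, for example, [2, Lemma 3.2])

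$$s(Z)=\operatorname{rank}N[Z,E-Z],\qquad\text{where } N=\begin{pmatrix}0&D\\ D^t&0\end{pmatrix}$$

has rows and columns indexed by $E$.

Call a non-singular submatrix $N[R,C]$, possibly empty, a *witness* for $Z$ if

- (a) $R\subseteq Z$ and $C\cap Z=\emptyset$, and
- (b) $p\in Z$ implies $q\in Z$, for all $p\notin R$ and $q\notin C$ such that $N[R\cup\{p\},C\cup\{q\}]$ is non-singular.

These conditions say that $N[R,C]$ is a submatrix of $N[Z,E-Z]$ and cannot be enlarged there, by one row and one column, to a non-singular matrix. Equivalently, it is a submatrix whose Schur complement in $N[Z,E-Z]$ is zero. Thus every $Z$ has a witness, and every witness for $Z$ has order $s(Z)$.

Try all $O(n^{4w})$ pairs of non-singular submatrices of $N$ of order at most $w$. For each pair, look for a partition $(X_1,X_2)$ of $X$ such that the first submatrix is a witness for $X_1$ and the second is a witness for $X_2$. Take a Boolean variable for each statement "$e\in X_i$", where $e\in E$ and $i\in\{1,2\}$. Conditions (a) and (b), and the condition that $(X_1,X_2)$ partitions $X$, are conjunctions of clauses with at most two literals. This is an instance of 2-SAT, which is solvable in linear time [1]. ∎

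*Proof of Theorem 2.* Let $h=k-1$. Starting from $E$, which has $s(E)=0$, we split sets so that every part $X$ has $s(X)\le3h+1$. Let $X$ be a part with $|X|\ge2$.

If $s(X)\le3h$, split off any element $e$. Then $s(\{e\})\le1$ and $s(X-\{e\})=s((E-X)\cup\{e\})\le3h+1$.

If $s(X)=3h+1$, then Lemma 3 provides a partition with $s(X_1),s(X_2)\le3h$, and Lemma 4 finds one. Neither part equals $X$, so both are non-empty.

After $n-1$ splits we have a branch-decomposition of width at most $3h+2=3k-1$. ∎
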